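\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[authoryear,round]{natbib}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Anonymity and Coalitional Pareto Axioms:\\ Domain Restrictions, Representation and Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study anonymous social welfare functions and orders on $Y^{\N}$, $Y\subset\R$, under an arbitrary coalitional Pareto axiom. Such an axiom requires strict preference when nobody loses and the generations who gain form a coalition in a prescribed upward closed family. For infinite $Y$, a function exists if and only if all these coalitions are cofinite and $Y$ contains no order-isomorphic copy of the integers; otherwise every order is non-constructive. For finite $Y$ and a Borel family, we bound the admissible domains by a single invariant $\kappa$, which measures how little a Cantor family of coalitions can overlap. A Borel function exists if $|Y|\le\lceil\kappa/2\rceil$, and a Borel order exists if $|Y|<\kappa$. If $|Y|>\kappa$, no function exists and every order is non-constructive. All three bounds are sharp. Consequently, for a Borel family, the maximal numbers $r$ and $c$ of utility levels that admit a function and a Borel order, respectively, are either both infinite or satisfy $r-1\le c\le 2r$. Every such pair of positive integers occurs.

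\noindent\emph{Keywords:} \texttt{Anonymity,} \texttt{Almost weak Pareto,} \texttt{Decisive coalition,} \texttt{Non-Ramsey set,} \texttt{Social welfare function.}

\noindent\emph{Journal of Economic Literature} Classification Numbers: \texttt{D60,} \texttt{D70,} \texttt{D90.}
\end{abstract}

\newpage
\section{Introduction}

A planner who wishes to rank infinite utility streams impartially and efficiently meets two obstacles. The first concerns representation: no real-valued social welfare function (SWF) satisfies anonymity (AN) and strong Pareto \citep{basu2003}. The second concerns construction: a social welfare order (SWO) with these properties exists \citep{svensson1980}, but none can be described explicitly \citep{zame2007,lauwers2010}.

The usual response has been to weaken the Pareto axiom and to restrict the set $Y$ of one-period utilities. Suppose a change that harms nobody must be approved only when infinitely many generations gain \citep{crespo2009,lauwers2010}, or only when those who gain have positive upper density \citep{dubey2020}. Then both obstacles remain whenever $|Y|\ge2$. If those who gain must have positive lower density \citep{petri2019}, or density one \citep{dubey2021}, both disappear exactly when $Y$ is finite. Under weak Pareto (WP), both disappear exactly when $Y$ contains no order-isomorphic copy of the integers \citep{dubeymitra2011,dubey2011}. Most recently, \citet{dubey2026a} obtained the same answer for almost weak Pareto (AWP), under which all but finitely many generations must gain.

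These results were proved one axiom at a time, and they raise three questions. Can AWP be strengthened further on some infinite domain? Which property of a Pareto axiom determines its domain restriction? And why have the two obstacles appeared together in every case? We call the assertion that they do so the \emph{correspondence principle}. For AWP it is Theorem 2 of \citet{dubey2026a}.

We address these questions for the whole class to which the axioms above belong. An axiom in this class is given by an upward closed family $\F$ of \emph{decisive} coalitions of generations. On infinite domains we need no assumption on $\F$. A single decisive coalition with infinite complement rules out every SWF and makes every SWO non-constructive (Theorem \ref{T1}). Thus AWP is the strongest coalitional axiom that admits an anonymous SWF on an infinite domain.

Our main results concern finite domains and Borel families $\F$, which include all those mentioned above. We introduce the \emph{overlap number} $\kappa$. Up to finite changes in the coalitions, it is the least $k\ge1$ for which there is a Cantor family of decisive coalitions any $k+1$ of which have finite intersection. We prove that a Borel SWF exists if $|Y|\le\lceil\kappa/2\rceil$, that a Borel SWO exists if $|Y|<\kappa$, and that both obstacles are present if $|Y|>\kappa$ (Theorem \ref{T2}). This yields a criterion that does not mention utility streams. A Borel family admits an anonymous SWF on every finite domain if and only if, for each $k$, every uncountable collection of decisive coalitions has $k$ members with infinite intersection (Corollary \ref{C1}).

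We then determine exactly how far the two obstacles can diverge. Let $r$ be the maximal number of utility levels admitting an SWF, and $c$ the maximal number admitting a Borel SWO. For Borel $\F$, either both are infinite or
\[
r-1\le c\le 2r,
\]
and every such pair of positive integers occurs (Theorem \ref{T3}). So an explicit order can handle twice as many levels as any real-valued function, but no more. A function obtained from the axiom of choice can handle one more level than any Borel order, but no more. In particular, on every finite domain with at least two elements, each half of the correspondence principle fails for some Borel family (Corollary \ref{C2}).

The closest earlier comparisons of the two obstacles concern particular consequentialist equity axioms. There, \citet{dubeymitra2014a} found a correspondence, while \citet{dubeymitra2014b} and \citet{dubey2026b} found cases in which representation and construction differ.

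Our methods come from several sources. The impossibility arguments build on the disjoint intervals of \citet{basu2003} and the alternating blocks of \citet{lauwers2010}. The possibility arguments run in the opposite direction, extracting a Cantor family of coalitions from the absence of a Borel solution. For functions we adapt the transfinite procedure by which \citet{miller2012} proves the dichotomy of \citet{kst1999}. For orders we apply a theorem of \citet{kanovei1998}. The diagonal argument in Lemma \ref{L7} was suggested by the convergent-sequence example of \citet{todorcevic1991}.

Section \ref{sec:2} fixes the definitions. Section \ref{sec:3} treats infinite domains, finite domains and sharpness, in that order, and Section \ref{sec:4} summarizes. Appendix \ref{app} contains the proofs of Lemmas \ref{L5}, \ref{L7} and \ref{L8}.

\section{Preliminaries and definitions}\label{sec:2}

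We work in ZFC. Let $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. A \emph{domain} is a non-empty set $Y\subset\R$, and $X=Y^{\N}$ is the set of streams. For streams $u,v$, write $u\le v$ if $u_t\le v_t$ for all $t$, and $u\le^*v$ if this holds for all but finitely many $t$. The set of generations who gain in passing from $u$ to $v$ is
\[
G(u,v)=\{t:u_t<v_t\}.
\]
For sets, $C\subset^*D$ means that $C\setminus D$ is finite. A permutation $\pi$ of $\N$ is \emph{finite} if it moves finitely many points, and $u_\pi=(u_{\pi(t)})_t$. An SWO is a complete and transitive relation $\succcurlyeq$ on $X$, with indifference $\sim$ and strict part $\succ$. An SWF is a map $W:X\to\R$. It satisfies an axiom when the order it represents does.

Let $2^{\N}$ be the space of binary sequences, and let $\alpha|n$ be the word formed by the first $n$ digits of $\alpha$. For two binary sequences, or two words of equal length, write $\alpha<_0\beta$ if there is a \emph{last} position at which they differ and $\alpha$ has the digit $0$ there. All product spaces carry the product topology, and subsets of $\N$ are identified with points of $2^{\N}$.

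\subsection{Equity and Efficiency Axioms}

\begin{definition}[Anonymity]
An SWO satisfies AN if $u_\pi\sim u$ for all $u\in X$ and all finite permutations $\pi$.
\end{definition}

\begin{definition}[Coalitional Pareto]
A \emph{coalition family} is a non-empty family $\F$ of non-empty subsets of $\N$ that is closed under supersets. Its members are called \emph{decisive}. An SWO satisfies \emph{$\F$-Pareto} if $u\le v$ and $G(u,v)\in\F$ imply $u\prec v$. An SWO or SWF is \emph{ethical} (for $\F$) if it satisfies AN and $\F$-Pareto.
\end{definition}

Strong Pareto, AWP and WP correspond to the non-empty sets, the cofinite sets and $\{\N\}$. Axioms that refer to the size of the gains, such as uniform Pareto, are outside this class. We write
\[
\F^*=\{C\subset\N: D\subset^*C\text{ for some }D\in\F\}.
\]
This family is Borel when $\F$ is. The axioms depend only on the order type of $Y$, and they are inherited by subdomains. We use both facts without further mention.

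\begin{definition}[Monotonicity]
An SWF $W$ is \emph{monotone} if $u\le v$ implies $W(u)\le W(v)$.
\end{definition}

Our impossibility results for SWFs assume neither monotonicity nor measurability.

\subsection{Constructive and Non-constructive Orders}

Let $\Omega$ be the space of infinite subsets of $\N$. A set $\Gamma\subset\Omega$ is \emph{non-Ramsey} if every $T\in\Omega$ has an infinite subset in $\Gamma$ and an infinite subset outside $\Gamma$. We use the criterion of \citet{lauwers2010} in the following concrete form.

\begin{definition}
An SWO is \emph{non-constructive} if there are continuous maps $f,g:\Omega\to X$ such that $\{M\in\Omega:f(M)\succcurlyeq g(M)\}$ is non-Ramsey.
\end{definition}

On the positive side, we regard an order as explicit if it is a Borel subset of $X\times X$. By the Galvin--Prikry theorem, no Borel order is non-constructive. We also use the following standard facts, all found in \citet{kechris1995}. A non-empty Borel subset of a Polish space is a continuous image of $\N^{\N}$. Disjoint analytic sets are separated by a Borel set (Lusin). A Borel relation with countable sections is a countable union of graphs of partial Borel functions (Lusin--Novikov).

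The next result is part of Theorem 3 of \citet{kanovei1998}.\footnote{It is stated there for $\N^{\N}$. To obtain our version, view $X$ as a subspace of $\N^{\N}$ and leave the remaining points incomparable with all others.}

\begin{lemma}\label{L1}
Let $Y$ be finite and let $\lhd$ be a Borel strict partial order on $X$. Either $\lhd$ extends to a Borel linear order, or there is a continuous injection $F:2^{\N}\to X$ such that $\alpha<_0\beta$ implies $F(\alpha)\lhd F(\beta)$.
\end{lemma}

\subsection{The Overlap Number}

An indexed family of subsets of $\N$ has \emph{overlap at most $k$} if any $k+1$ of its sets with distinct indices have finite intersection. It has \emph{bounded overlap} if this holds for some $k\in\N$.

\begin{definition}
A \emph{Cantor family} for $\F$ is a continuous map $\alpha\mapsto C_\alpha$ from $2^{\N}$ to $\F^*$. The \emph{overlap number} $\kappa(\F)$ is the least $k\in\N$ such that some Cantor family has overlap at most $k$. If there is no such $k$, then $\kappa(\F)=\infty$.
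\end{definition}

\begin{definition}
The \emph{representation threshold} $r(\F)$ is the supremum of the sizes of the finite domains that admit an ethical SWF. The \emph{construction threshold} $c(\F)$ is the supremum of the sizes of the finite domains that admit an ethical Borel SWO.
\end{definition}

Both thresholds are at least $1$, and every finite domain whose size does not exceed a threshold admits the corresponding object.

\section{SWFs and SWOs satisfying Anonymity and Coalitional Pareto}\label{sec:3}

We proceed in four stages. We first develop a device for proving impossibility, and then use it to settle infinite domains. Next we bound the two thresholds in terms of $\kappa$. Finally we construct families that attain the bounds.

\subsection{Ladders}

For integer-valued streams $u,v$, say that the level $j\in\Z$ is crossed \emph{upward} at $t$ if $u_t<j\le v_t$, and \emph{downward} at $t$ if $v_t<j\le u_t$. The next lemma shows when anonymity can repair finitely many losses.

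\begin{lemma}\label{L2}
Suppose $u\le^*v$, and every level that is crossed downward is crossed upward infinitely often.
\begin{enumerate}
\item[(a)] There is a finite permutation $\pi$ with $u_\pi\le v$.
\item[(b)] If also $D\subset^*G(u,v)$ for some $D\in\F$ with $G(u,v)\setminus D$ infinite, then $u\prec v$ for every ethical SWO.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) There are finitely many downward crossings in all. Choose $N$ such that they all occur in $[1,N]$, and each level is crossed upward in $[1,N]$ at least as often as downward. Then
\[
|\{t\le N:u_t\ge j\}|\le|\{t\le N:v_t\ge j\}|\quad\text{for all }j.
\]
So the $i$th largest of $u_1,\dots,u_N$ is at most the $i$th largest of $v_1,\dots,v_N$, which gives $\pi$.

(b) The set $G'=G(u_\pi,v)$ differs from $G(u,v)$ by a finite set. Thus $D\setminus G'$ is finite and $G'\setminus D$ is infinite. In both $u_\pi$ and $v$, exchange the dates of $D\setminus G'$ with equally many dates of $G'\setminus D$. We obtain $u'\sim u$ and $v'\sim v$ with $u'\le v'$ and $D\subset G(u',v')$. Hence $u'\prec v'$.
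\end{proof}

\begin{lemma}\label{L3}
Let $\succcurlyeq$ be an SWO, and let $w:2^{\N}\to X$ be continuous with $w(\alpha)\prec w(\beta)$ whenever $\alpha<_0\beta$. Then $\succcurlyeq$ is non-constructive.
\end{lemma}

\begin{proof}
For $M\in\Omega$, let $e(M)_i$ be the parity of $|M\cap[1,i]|$, and let $\bar e(M)_i=1-e(M)_i$. Put $f=w\circ e$, $g=w\circ\bar e$ and $\Gamma=\{M:f(M)\succcurlyeq g(M)\}$. Fix $T=\{m_1<m_2<\cdots\}$. Note that exchanging the digits $0$ and $1$ reverses $<_0$.

If $T\in\Gamma$, let $M=T\setminus\{m_1,m_2,m_3\}$. The last difference between $e(M)$ and $\bar e(T)$ is at $m_3-1$, and $e(M)<_0\bar e(T)$. So $g(M)\succ f(T)\succcurlyeq g(T)\succ f(M)$, and $M\notin\Gamma$.

If $T\notin\Gamma$, let $M=T\setminus\{m_2\}$. The last difference is now at $m_2-1$, and $\bar e(T)<_0e(M)$. So $f(M)\succ g(T)\succ f(T)\succ g(M)$, and $M\in\Gamma$.
\end{proof}

\begin{definition}
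A \emph{ladder} consists of non-empty finite partially ordered sets $P_1,P_2,\dots$ and a non-empty closed set $\Lambda\subset\prod_nP_n$. For $a,b\in\Lambda$, write $a<b$ if $a_n<b_n$ for all large $n$. The \emph{height} of $S\subset P_n$ is the largest size of a chain in $S$. The ladder is \emph{binary} if $P_n=\{0,1\}^n$, with some partial order, and $\Lambda$ consists of the sequences $(\alpha|n)_n$. We then identify $\Lambda$ with $2^{\N}$.
\end{definition}

\begin{definition}
Let $Y=\{0,\dots,k\}$ with $k\ge1$, or $Y=\N_0$. A ladder \emph{fits} $(\F,Y)$ if there are an infinite set $R\subset\N$, a finite-to-one map $t\mapsto n(t)$ from $\N\setminus R$ to $\N$, and sets $S_t\subset P_{n(t)}$ whose heights belong to $Y$, such that
\[
Q_a=\{t\notin R:a_{n(t)}\in S_t\}\in\F^*\quad\text{for every }a\in\Lambda.
\]
\end{definition}

An \emph{antichain} is a set that contains no pair $a<b$.

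\begin{lemma}\label{L4}
Suppose a ladder $\Lambda$ fits $(\F,Y)$.
\begin{enumerate}
\item[(a)] If an ethical SWF exists, then $\Lambda$ is a countable union of antichains.
\item[(b)] If the ladder is binary and $\alpha<_0\beta$ implies $\alpha<\beta$, then every ethical SWO is non-constructive.
\end{enumerate}
\end{lemma}

\begin{proof}
We define streams $u^a\le v^a$ that depend continuously on $a\in\Lambda$. For $t\notin R$, let $u^a_t$ be the height of $\{p\in S_t:p<a_{n(t)}\}$, and $v^a_t$ the height of $\{p\in S_t:p\le a_{n(t)}\}$. Identify $R$ with the set of triples $(n,p,j)$ such that $p\in P_n$, $j\in Y$ and $1\le j\le n$. For $t=(n,p,j)$, let
\[
u^a_t=j-1+\mathbf 1_{\{p<a_n\}},\qquad v^a_t=j-1+\mathbf 1_{\{p\le a_n\}}.
\]
Then $Q_a\subset G(u^a,v^a)$, and $a<b$ implies $v^a\le^*u^b$.

Suppose $u,v\in X$ satisfy $u\le^*u^a$ and $v^a\le^*v$ for some $a$. Every positive $j\in Y$ is crossed upward at $(n,a_n,j)$ for all large $n$. A decisive set $D\subset^*Q_a$ satisfies $D\subset^*G(u,v)$ and contains only finitely many of these dates. So $u\prec v$ by Lemma \ref{L2}. It follows that every ethical SWO satisfies
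\[
u^a\prec v^a,\qquad u^a\prec u^{b}\ \text{ if }a<b,\qquad v^a\prec u^{b'}\ \text{ if }a<b<b'.
\]
The second relation and Lemma \ref{L3} give (b).

For (a), let $W$ be an ethical SWF and choose a rational $q(a)$ strictly between $W(u^a)$ and $W(v^a)$. By the third relation, no level set of $q$ contains a three-element chain. Each level set is therefore the union of two antichains, its minimal elements and the rest.
\end{proof}

Two binary ladders will recur. In the \emph{lexicographic ladder}, words are ordered by their first difference. Here $\Lambda$ is an uncountable chain, so it is not a countable union of antichains. In the \emph{reverse ladder}, words are ordered by $<_0$, so part (b) applies. If both ladders fit $(\F,Y)$, then no ethical SWF exists and every ethical SWO is non-constructive.

\subsection{Infinite $Y$}

\begin{theorem}\label{T1}
Let $\F$ be any coalition family and let $Y\subset\R$ be infinite. If every decisive coalition is cofinite and $Y$ has no subset order-isomorphic to $\Z$, then there is a monotone Borel ethical SWF. In every other case, no ethical SWF exists and every ethical SWO is non-constructive.
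\end{theorem}

\begin{proof}
If $Y$ has no subset order-isomorphic to $\Z$, then \citet[Lemmas 1 and 9]{dubey2026a} construct a monotone SWF satisfying AN and AWP. It is Borel, being a convergent series of indicators of lexicographic comparisons of countably many cutoff counts. If every decisive coalition is cofinite, AWP implies $\F$-Pareto. This proves the first assertion.

Suppose some $D\in\F$ has infinite complement, and first let $Y=\N_0$. Take $R=\N\setminus D$, $n(t)=t$ and $S_t=\{0,1\}^t$. Then $Q_\alpha=D$ for all $\alpha$. So every binary ladder fits, and both conclusions follow. A general infinite $Y$ contains the range of a strictly monotone map $\tau:\N_0\to Y$. If $\tau$ is increasing, we are done. If it is decreasing, apply it coordinatewise and declare $u\succcurlyeq'v$ when $\tau(v)\succcurlyeq\tau(u)$. This turns an ethical SWO on $X$ into one on $\N_0^{\N}$. Likewise, an ethical SWF $W$ becomes the ethical SWF $-W\circ\tau$. Both conclusions therefore transfer to $Y$.

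It remains to treat $Y=\Z$. Every $\F$-Pareto axiom implies WP, and \citet{dubeymitra2011} show that no SWF on this domain satisfies AN and WP. Non-constructiveness is due to \citet{dubey2011}; we verify it in the form defined above. Identify $\N$ with the pairs $(n,i)\in\N\times\Z$ such that $|i|\le4^n$, and set
\[
w(\alpha)_{(n,i)}=i+\sum_{j=1}^n2^j\alpha_j.
\]
This stream takes each integer value infinitely often. If $\alpha<_0\beta$, then $w(\alpha)+2\le^*w(\beta)$. Lemma \ref{L2}(a), applied to $w(\alpha)+1$ and $w(\beta)$, gives $w(\alpha)_\pi+1\le w(\beta)$ for some finite $\pi$. Hence $w(\alpha)\prec w(\beta)$, and Lemma \ref{L3} applies.
\end{proof}

\subsection{Finite $Y$}

We begin with impossibility, which again needs no assumption on $\F$.

\begin{proposition}\label{P1}
If $\kappa(\F)$ is finite and $|Y|>\kappa(\F)$, then no ethical SWF exists and every ethical SWO is non-constructive.
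\end{proposition}

\begin{proof}
Let $k=\kappa(\F)$, and let $(C_\alpha)$ be a Cantor family with overlap at most $k$. It suffices to show that every binary ladder fits $(\F,\{0,\dots,k\})$.

We choose numbers $N_1<N_2<\cdots$ and non-empty clopen sets $U_s\subset2^{\N}$, indexed by binary words, with $U_{s0}$ and $U_{s1}$ disjoint subsets of $U_s$. Writing $D_s=\bigcup_{\alpha\in U_s}C_\alpha$, we require that
\begin{equation}\label{E1}
\text{each $t>N_n$ lies in $D_s$ for at most $k$ words $s$ of length $n$.}
\end{equation}
Start with $U_\varnothing=2^{\N}$. At step $n$, split each set of the previous step into two non-empty clopen pieces, obtaining provisional sets $U_s$. For each $N$, consider the points $(\alpha_s)\in\prod_{|s|=n}U_s$ such that no $t>N$ lies in more than $k$ of the sets $C_{\alpha_s}$. These points form a closed set, and as $N$ varies these closed sets cover the product. By the Baire category theorem, one of them contains a product of non-empty clopen sets. Take those as the final $U_s$, and take $N_n$ large enough.

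Fix $d$ with $2^d>k$. By \eqref{E1}, some word $w$ of length $d$ has $\N\setminus D_w$ infinite. Let $R=(\N\setminus D_w)\cup[1,N_{d+1}]$. For $t\notin R$, define $n(t)$ by $N_{d+n(t)}<t\le N_{d+n(t)+1}$, and let
\[
S_t=\{s\in\{0,1\}^{n(t)}:t\in D_{ws}\}.
\]
Then $|S_t|\le k$. Given $\beta\in2^{\N}$, compactness provides $\alpha\in\bigcap_nU_{w(\beta|n)}$. Every $t\in C_\alpha$ with $t>N_{d+1}$ belongs to $Q_\beta$. Hence $Q_\beta\in\F^*$.
\end{proof}

For the possibility results we need a way to produce Cantor families. The next lemma does so by splitting one point at a time. A \emph{configuration} in a space $Z$ is a list $(N;z_1,\dots,z_m)$ with $N,m\in\N$ and $z_i\in Z$.

\begin{lemma}\label{L5}
Let $Z$ be a complete metric space, let $z\mapsto C_z\in\F^*$ be continuous, and let $h\in\N$. Let $\mathcal G$ be a set of configurations that contains one with $m=1$. Suppose that for every $(N;z_1,\dots,z_m)\in\mathcal G$, every $i\le m$ and all open sets $U_j\ni z_j$, there is $(N';y_1,\dots,y_{m+1})\in\mathcal G$ such that $N'>N$,
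\[
(y_1,\dots,y_{m+1})\in U_1\times\cdots\times U_i\times U_i\times\cdots\times U_m,
\]
and each $t>N$ lies in $C_{y_j}$ for at most $h$ indices $j$. Then $\kappa(\F)\le h$.
\end{lemma}

\begin{proof}
This is proved in Appendix \ref{app}.
\end{proof}

\begin{lemma}\label{L6}
Let $Z$ be a complete metric space and let $z\mapsto C_z\in\F^*$ be continuous. If $A\subset Z$ is non-empty and has no isolated points, and $(C_z)_{z\in A}$ has overlap at most $k$, then $\kappa(\F)\le k+1$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ consist of the configurations of distinct points of $A$ such that each $t>N$ lies in at most $k$ of their coalitions. Given such a configuration, insert next to $z_i$ a new point of $A\cap U_i$. Each $t>N$ now lies in at most $k+1$ coalitions, and each sufficiently large $t$ lies in at most $k$. So Lemma \ref{L5} applies with $h=k+1$.
\end{proof}

\begin{proposition}\label{P2}
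Let $\F$ be Borel and let $Y$ be finite. If $\kappa(\F)>2(|Y|-1)$, there is a monotone Borel ethical SWF.
\end{proposition}

\begin{proof}
We may assume $k=|Y|-1\ge1$. The set of pairs $(u,v)$ with $u\le v$ and $G(u,v)\in\F$ is Borel and non-empty. Let $z\mapsto(u^z,v^z)$ be a continuous map from $Z=\N^{\N}$ onto it, and let $C_z=G(u^z,v^z)$. Write $z<_Nz'$ if $v^z_t\le u^{z'}_t$ for all $t>N$. Since a generation's utility can rise at most $k$ times in succession,
\begin{equation}\label{E2}
\text{if $z_1<_N\cdots<_Nz_m$, each $t>N$ lies in $C_{z_j}$ for at most $k$ indices $j$.}
\end{equation}

\emph{Step 1: separation.} Call $A\subset Z$ \emph{free} if there are no $z,z'\in A$ with $v^z\le^*u^{z'}$. Call $B\subset X$ an \emph{upper set} if $u\in B$ and $u\le^*v$ imply $v\in B$. Say that $B$ \emph{settles} $z$ if $v^z\in B$ and $u^z\notin B$. We claim that if $A$ is free and analytic, then some Borel upper set settles every $z\in A$.

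The sets
\[
H_0=\{w:v^z\le^*w\text{ for some }z\in A\},\qquad L=\{w:w\le^*u^z\text{ for some }z\in A\}
\]
are analytic and disjoint. Given an analytic set $H_j$ disjoint from $L$, choose a Borel set $B_j\supset H_j$ disjoint from $L$. Let $H_{j+1}$ be the smallest upper set containing $B_j$. It is analytic, and it is disjoint from $L$ because $L$ is closed downward under $\le^*$. Then $\bigcup_jB_j=\bigcup_jH_j$ is the required set.

\emph{Step 2: exhaustion.} Fix a countable base of $Z$. A \emph{pattern} is a list $(N;U_1,\dots,U_m)$, where $N\in\N$ and the $U_j$ are basic open sets. A \emph{realization} of it in $Z'\subset Z$ is a sequence $z_1<_N\cdots<_Nz_m$ with $z_j\in U_j\cap Z'$. If $Z'$ is Borel, the $i$th entries of the realizations form an analytic set.

Define decreasing Borel sets $Z_\xi$ by transfinite recursion, starting from $Z_0=Z$ and taking intersections at limits. Suppose that, for some pattern and some $i$, the $i$th entries of its realizations in $Z_\xi$ form a non-empty free set. Choose a Borel upper set that settles all of them, and obtain $Z_{\xi+1}$ by removing every point that it settles. That pattern has no realization at any later stage. There are countably many patterns, so the recursion stops at a countable stage. Call the remaining set $Z_\infty$.

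\emph{Step 3: $Z_\infty$ is empty.} Suppose not. Let $\mathcal G$ consist of the configurations $(N;z_1,\dots,z_m)$ in $Z_\infty$ with $z_1<_N\cdots<_Nz_m$. It contains one with $m=1$. Take any member of $\mathcal G$, an index $i$, and basic open sets $U_j\ni z_j$. The pattern $(N;U_1,\dots,U_m)$ is realized in $Z_\infty$. Since the recursion has stopped, its set of $i$th entries is not free. So it has realizations $(y_j)$ and $(y'_j)$ in $Z_\infty$ with $y_i<_{N'}y'_i$ for some $N'>N$. Then
\[
(N';y_1,\dots,y_i,y'_i,\dots,y'_m)\in\mathcal G.
\]
By \eqref{E2}, applied separately to the two parts, each $t>N$ lies in at most $2k$ of the corresponding coalitions. Lemma \ref{L5} gives $\kappa(\F)\le2k$, a contradiction.

\emph{Step 4: the function.} List the upper sets chosen in Step 2 as $B^1,B^2,\dots$, and let
\[
W(u)=\sum_j2^{-j}\mathbf 1_{B^j}(u).
\]
This function is Borel and non-decreasing with respect to $\le^*$. It is therefore monotone and satisfies AN. By Step 3, every $z\in Z$ is settled by some $B^j$, so $W(u^z)<W(v^z)$. This is $\F$-Pareto.
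\end{proof}

For orders, the factor two can be removed.

\begin{proposition}\label{P3}
Let $\F$ be Borel and let $Y$ be finite. If $\kappa(\F)>|Y|$, there is an ethical Borel SWO.
\end{proposition}

\begin{proof}
We may assume $|Y|\ge2$. Every member of $\F^*$ is infinite, since otherwise a constant Cantor family would give $\kappa(\F)=1$. Define $u\lhd v$ if $u\le^*v$ and $G(u,v)\in\F^*$. This is a Borel strict partial order.

Suppose the second alternative of Lemma \ref{L1} holds. Let $C_\alpha=G(F(0\alpha),F(1\alpha))$, where $0\alpha$ and $1\alpha$ are obtained by prefixing a digit. This is a continuous map into $\F^*$. If $\alpha<_0\beta$, then
\[
F(0\alpha)\lhd F(1\alpha)\lhd F(0\beta)\lhd F(1\beta).
\]
The set $A$ of eventually zero sequences is linearly ordered by $<_0$. Hence $(C_\alpha)_{\alpha\in A}$ has overlap at most $|Y|-1$, for the same reason as in \eqref{E2}. As $A$ has no isolated points, Lemma \ref{L6} gives $\kappa(\F)\le|Y|$, a contradiction.

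So $\lhd$ extends to a Borel linear order $\le_L$. Define $v\succcurlyeq u$ if for every finite permutation $\pi$ there is a finite permutation $\sigma$ with $u_\sigma\le_Lv_\pi$. This relation is Borel, because there are countably many finite permutations. It compares the sets $\{w:u_\sigma\le_Lw\text{ for some }\sigma\}$ by reverse inclusion. These sets are nested, and they are unchanged when $u$ is finitely permuted. Thus $\succcurlyeq$ is an SWO satisfying AN. If $u\lhd v$, then $u_\sigma\lhd v_\pi$ for all $\sigma,\pi$, and so $u\prec v$. This gives $\F$-Pareto.
\end{proof}

Propositions \ref{P1}, \ref{P2} and \ref{P3} together prove the following theorem.

\begin{theorem}\label{T2}
Let $\F$ be a Borel coalition family, let $\kappa=\kappa(\F)\in\N\cup\{\infty\}$, and let $Y$ be finite.
\begin{enumerate}
\item[(a)] If $|Y|\le\lceil\kappa/2\rceil$, there is a monotone Borel ethical SWF.
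\item[(b)] If $|Y|<\kappa$, there is an ethical Borel SWO.
\item[(c)] If $|Y|>\kappa$, no ethical SWF exists and every ethical SWO is non-constructive.
\end{enumerate}
In particular, $\lceil\kappa/2\rceil\le r(\F)\le\kappa$ and $\kappa-1\le c(\F)\le\kappa$.
\end{theorem}

\begin{corollary}\label{C1}
Every Borel coalition family is of exactly one of the following types.
\begin{enumerate}
\item[(I)] Every decisive coalition is cofinite. An ethical SWF exists if and only if $Y$ has no subset order-isomorphic to $\Z$.
\item[(II)] Some decisive coalition is not cofinite, and no uncountable subfamily of $\F$ has bounded overlap. An ethical SWF exists if and only if $Y$ is finite.
\item[(III)] Some uncountable subfamily of $\F$ has bounded overlap. Then $r(\F)$ and $c(\F)$ are finite, and an ethical SWF exists if and only if $|Y|\le r(\F)$.
\end{enumerate}
For types (I) and (II), on each domain either a monotone Borel ethical SWF exists or every ethical SWO is non-constructive.
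\end{corollary}

\begin{proof}
Types (I) and (III) exclude each other because there are countably many cofinite sets. By Theorems \ref{T1} and \ref{T2}, it suffices to show that $\kappa(\F)<\infty$ if and only if $\F$ has an uncountable subfamily of bounded overlap.

Suppose there is such a subfamily. Take a continuous map from $\N^{\N}$ onto $\F$, and choose one preimage of each member of the subfamily. An uncountable subset of $\N^{\N}$ has a non-empty subset without isolated points. So Lemma \ref{L6} gives $\kappa(\F)<\infty$.

Conversely, take a Cantor family with overlap at most $k$, and make each of its sets decisive by adding finitely many points. The overlap is still at most $k$. If all decisive sets are infinite, no set occurs for more than $k$ indices, so we have an uncountable subfamily. If some decisive set is finite, adjoin it instead to each member of an uncountable family of infinite sets with pairwise finite intersections.
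\end{proof}

\begin{remark}
The known results for density axioms follow by counting. Index the intervals $(n!,(n+1)!]$ by binary words, and let $C_\alpha$ be the union of the intervals indexed by the prefixes of $\alpha$. These sets have upper density one and pairwise finite intersections. So $\kappa=1$ for strong, infinite and upper asymptotic Pareto. On the other hand, an uncountable family of sets of positive lower density has infinitely many members of lower density above some $\varepsilon>0$. More than $k/\varepsilon$ such sets cannot have overlap at most $k$. So lower asymptotic and density-one Pareto are of type (II).
\end{remark}

\subsection{The Gap between Representation and Construction}

All our examples come from one construction. Given a ladder $\Lambda$ and $k\in\N$, let $R$ be the odd numbers. Identify the even numbers with the pairs $(n,S)$, where $S\subset P_n$ has height at most $k$. Put
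\[
Q_a=\{(n,S):a_n\in S\},\qquad \F(\Lambda,k)=\{C\subset\N:Q_a\subset^*C\text{ for some }a\in\Lambda\}.
\]
Each $Q_a$ is infinite. As $\Lambda$ is compact, $\F(\Lambda,k)$ is a $\sigma$-compact, hence Borel, coalition family. The ladder fits $(\F(\Lambda,k),\{0,\dots,k\})$ by construction.

Let $Y$ be finite. Write $u\to_av$ if $u\le^*v$ and $Q_a\subset^*G(u,v)$. Every comparison required by $\F(\Lambda,k)$-Pareto has this form. A \emph{path} of length $m$ with \emph{labels} $a^1,\dots,a^m$ is a sequence
\[
u^0\to_{a^1}u^1\to_{a^2}\cdots\to_{a^m}u^m.
\]
For $E\subset\Lambda$, let $h_E^-(u)\in\N_0\cup\{\infty\}$ be the supremum of the lengths of the paths with labels in $E$ that end at $u$. Define $h_E^+(u)$ in the same way for paths that start at $u$. We use four properties.
\begin{enumerate}
\item[(H1)] Along a path, each sufficiently late generation lies in $Q_{a^i}$ for at most $|Y|-1$ indices $i$.
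\item[(H2)] If $u\le^*v$, then $h_E^-(u)\le h_E^-(v)$ and $h_E^+(u)\ge h_E^+(v)$.
\item[(H3)] If $u\to_av$ with $a\in E$, then $h_E^-(v)\ge h_E^-(u)+1$ and $h_E^+(u)\ge h_E^+(v)+1$.
\item[(H4)] If $E$ is closed, then $h_E^-$ and $h_E^+$ are Borel.
\end{enumerate}
Property (H1) is the count used in \eqref{E2}. For (H2), replace an endpoint of the path, and for (H3), add a step. For (H4), the labelled paths of a given length form a $\sigma$-compact set, and so do their endpoints. By (H2), both functions are invariant under finite permutations.

\begin{proposition}\label{P4}
For each $k\in\N$ there is a Borel family $\F_1(k)$ with $r=c=\kappa=k$. It admits a monotone Borel ethical SWF when $|Y|=k$.
\end{proposition}

\begin{proof}
Let $\F_1(k)=\F(\Lambda,k)$ for the lexicographic ladder, in which the height of a set is its size. The family $(Q_\alpha)$ has overlap at most $k$, so $\kappa\le k$. Any $k$ of its sets, with repetitions allowed, have infinite intersection. By (H1), there is no path of length $k$ when $|Y|=k$. So $h_\Lambda^-$ is finite, and by (H2)--(H4) it is a monotone Borel ethical SWF. Theorem \ref{T2} now gives $r=c=\kappa=k$.
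\end{proof}

\begin{proposition}\label{P5}
For each $k\in\N$ there is a Borel family $\F_2(k)$ with $c=k$ and $r=\kappa=k+1$. When $|Y|=k+1$, an ethical SWF exists although every ethical SWO is non-constructive.
\end{proposition}

\begin{proof}
Use the binary ladder in which $s<s'$ if the words have the same last digit and $s<_0s'$. Let $\F_2(k)=\F(\Lambda,k)$ and $|Y|=k+1$. Since $\alpha<_0\beta$ implies $\alpha<\beta$, every ethical SWO is non-constructive by Lemma \ref{L4}(b).

Each class of eventually equal binary sequences is countable. By the axiom of choice, we can therefore partition $2^{\N}$ into sets $E_1,E_2,\dots$, each meeting every class at most once. Take $k+1$ labels in one $E_j$, and let $S_n$ be the set of their prefixes of length $n$. If two labels coincide, then $|S_n|\le k$ for all $n$. Otherwise two of them differ at infinitely many positions $n$, and for those $n$ the set $S_n$ is not a chain. In both cases $S_n$ has height at most $k$ for infinitely many $n$. So the $k+1$ coalitions have infinite intersection, and (H1) gives $h^-_{E_j}\le k$.

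By (H2) and (H3), $\sum_j2^{-j}h^-_{E_j}$ is an ethical SWF. Thus $c\le k$ and $r\ge k+1$. The inequalities $r\le\kappa\le c+1$ of Theorem \ref{T2} complete the proof.
\end{proof}

The opposite gap requires a more elaborate ladder. It must not be a countable union of antichains, so that no SWF exists. At the same time, its long paths must be so concentrated that a second real coordinate can break the ties left by a first.

Let $P_n$ be the set of rooted trees whose vertices are distinct words of length $n$, each child being lexicographically smaller than its parent. Write $p<q$ if $p$ is the subtree of $q$ formed by a non-root vertex and all its descendants. This is a strict partial order, and a smaller tree has a smaller root. If the vertices of $p\in P_{n+1}$ remain distinct when their last digits are deleted, let $p^-\in P_n$ be the resulting tree.

\begin{definition}
The \emph{tree ladder} $\Lambda$ consists of the sequences $a\in\prod_nP_n$ such that, for every $n$, the tree $a_{n+1}^-$ is defined, has the same root as $a_n$, and contains all vertices and edges of $a_n$. The roots of the trees $a_n$ are then the prefixes of a sequence $\rho(a)\in2^{\N}$.
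\end{definition}

This set is closed, and for each $\theta\in2^{\N}$ it contains the sequence $\hat\theta$ of one-vertex trees $\theta|n$. Let $\F_3(k)=\F(\Lambda,k)$. For a word $s$, let $E_s$ be the closed set of those $a\in\Lambda$ for which $\rho(a)$ begins with $s$. Abbreviate $h^\pm_{E_s}$ to $h^\pm_s$, and define
\[
K(u)=\{\theta\in2^{\N}:h_s^-(u)=h_s^+(u)=\infty\text{ for every prefix $s$ of $\theta$}\}.
\]
The next two lemmas give the two properties we need.

\begin{lemma}\label{L7}
The tree ladder is not a countable union of antichains.
\end{lemma}

\begin{lemma}\label{L8}
For $\F_3(k)$ and $|Y|=2k$, every set $K(u)$ has at most two elements.
\end{lemma}

\begin{proof}
Both lemmas are proved in Appendix \ref{app}.
\end{proof}

\begin{proposition}\label{P6}
For each $k\in\N$, the family $\F_3(k)$ has $r=k$ and $c=\kappa=2k$.
\end{proposition}

\begin{proof}
Lemmas \ref{L4}(a) and \ref{L7} give $r\le k$. Now let $|Y|=2k$. For $\theta\in2^{\N}$, let $S_n(\theta)$ be the set of trees in $P_n$ with root $\theta|n$. It is an antichain, so $t_n(\theta)=(n,S_n(\theta))$ is a generation. This generation lies in $Q_a$ whenever $\rho(a)=\theta$.

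List the binary words as $s_1,s_2,\dots$. Let $\psi(m)=m/(m+1)$ and $\psi(\infty)=1$, and define
\[
W_1(u)=\sum_{j=1}^\infty2^{-j}\bigl[\psi(h^-_{s_j}(u))-\psi(h^+_{s_j}(u))\bigr],
\qquad
W_2(u)=\sum_{\theta\in K(u)}\liminf_{n\to\infty}u_{t_n(\theta)}.
\]
By (H4), $W_1$ and the relation $\theta\in K(u)$ are Borel. By Lemma \ref{L8} and the Lusin--Novikov theorem, $W_2$ is well defined and Borel. Rank streams lexicographically by $(W_1,W_2)$. This is a Borel SWO, and it satisfies AN by (H2).

Suppose $u\to_av$. By (H2), $W_1(u)\le W_1(v)$. If equality holds, then $h_s^\pm(u)=h_s^\pm(v)$ for every $s$, so $K(u)=K(v)$. By (H3), these common values are infinite whenever $s$ is a prefix of $\rho(a)$. Thus $\rho(a)\in K(u)$. No term of $W_2$ falls in passing from $u$ to $v$. The term for $\theta=\rho(a)$ rises strictly, because $Y$ is finite and $u_{t_n(\theta)}<v_{t_n(\theta)}$ for all large $n$. So $u\prec v$ in either case, and the order is ethical.

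Hence $c\ge2k$. The inequalities $c\le\kappa\le2r$ of Theorem \ref{T2} complete the proof.
\end{proof}

\begin{theorem}\label{T3}
The pairs $(r(\F),c(\F))$ that arise from Borel coalition families are exactly $(\infty,\infty)$ and the pairs $(r,c)$ of positive integers with
\[
r-1\le c\le2r.
\]
\end{theorem}

\begin{proof}
Theorem \ref{T2} shows that no other pair arises. The pair $(\infty,\infty)$ arises from AWP, and the pairs with $c=r-1$ arise from Proposition \ref{P5}.

Let $r\le c\le2r$, and put $\F=\F_3(r)\cup\F_1(c)$. An order is ethical for $\F$ exactly when it is ethical for both parts. So $r(\F)\le r$ and $c(\F)\le c$. On $r$ levels, each part admits a monotone ethical SWF: the first by Proposition \ref{P6} and Theorem \ref{T2}(a), the second by Proposition \ref{P4}. Their sum is ethical for $\F$. On $c$ levels, rank streams first by the monotone function of Proposition \ref{P4}, and break ties by the order of Proposition \ref{P6}. This Borel SWO is ethical for $\F$.
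\end{proof}

\begin{remark}\label{R2}
The last family has $\kappa(\F)=c$, since it contains $\F_1(c)$ and has construction threshold $c$. Thus, for each finite $\kappa$, the representation threshold takes every value from $\lceil\kappa/2\rceil$ to $\kappa$. For $\kappa\ge2$, the construction threshold takes both values $\kappa-1$ and $\kappa$. No bound in Theorem \ref{T2} can therefore be improved.
\end{remark}

\begin{corollary}\label{C2}
Consider the correspondence principle: no ethical SWF exists on $Y^{\N}$ if and only if every ethical SWO on $Y^{\N}$ is non-constructive. If $Y$ is infinite, it holds for every coalition family. If $Y$ is finite with at least two elements, each of its two implications fails for some Borel coalition family.
\end{corollary}

\begin{proof}
The first assertion follows from Theorem \ref{T1}. For the second, let $k=|Y|-1$, so that $k<|Y|\le2k$. The family $\F_3(k)$ admits an ethical Borel SWO but no ethical SWF. The family $\F_2(k)$ admits an ethical SWF, although all its ethical SWOs are non-constructive.
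\end{proof}

\section{Conclusion}\label{sec:4}

We have treated the coalitional Pareto axiom as a variable. On infinite domains the boundary between possibility and impossibility is exactly AWP, and the two obstacles to ethical aggregation always coincide. For Borel families, the domain restrictions fall into three types. The families that admit every finite domain are those with no uncountable subfamily of bounded overlap. Table \ref{tab1} records the classification.

\begin{table}[!ht]
\centering
\caption{Domains admitting an ethical SWF, for Borel $\F$}\label{tab1}
\small
\begin{tabular}{lll}
\toprule
Type & Domains & Examples\\
\midrule
(I) & no copy of $\Z$ in $Y$ & weak Pareto, almost weak Pareto\\
(II) & $Y$ finite & lower asymptotic Pareto, density-one Pareto\\
(III) & $|Y|\le r(\F)<\infty$ & strong, infinite and upper asymptotic Pareto ($r=1$);\\
 & & the families $\F_1(k)$ ($r=k$)\\
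\bottomrule
\end{tabular}
\end{table}

Representation and construction can differ only for type (III), and only on domains of the intermediate sizes shown in Table \ref{tab2}. In that range the overlap number alone does not decide whether an SWF exists, as Remark \ref{R2} shows.

\begin{table}[!ht]
\centering
\caption{Existence on finite domains, for Borel $\F$ with $2\le\kappa<\infty$}\label{tab2}
\small
\begin{tabular}{lll}
\toprule
Domain & Ethical SWF & Ethical Borel SWO\\
\midrule
$|Y|\le\lceil\kappa/2\rceil$ & always & always\\
$\lceil\kappa/2\rceil<|Y|<\kappa$ & depends on $\F$ & always\\
$|Y|=\kappa$ & depends on $\F$ & depends on $\F$\\
$|Y|>\kappa$ & never & never\\
\bottomrule
\end{tabular}
\end{table}

\appendix
\section{Proofs of Lemmas \ref{L5}, \ref{L7} and \ref{L8}}\label{app}

\subsection{Proof of Lemma \ref{L5}}

List all binary words as $s_0=\varnothing,s_1,s_2,\dots$ in order of non-decreasing length. Let $L_0$ be the list $(\varnothing)$, and obtain $L_{j+1}$ from $L_j$ by replacing $s_j$ with $s_j0,s_j1$. Each $\alpha\in2^{\N}$ has exactly one prefix $\alpha[j]$ in $L_j$, and the length of $\alpha[j]$ tends to infinity.

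We choose configurations $(N_j;(z^j_s)_{s\in L_j})\in\mathcal G$, with $N_0<N_1<\cdots$, and open sets $U^j_s\ni z^j_s$ such that:
\begin{enumerate}
\item[(i)] $U_s^j$ has diameter at most $2^{-j}$, and $C_z\cap[1,N_j]$ is constant for $z\in U_s^j$;
\item[(ii)] the closure of $U^{j+1}_{\alpha[j+1]}$ lies in $U^j_{\alpha[j]}$ for every $\alpha$;
\item[(iii)] each $t>N_j$ lies in $C_{z^{j+1}_s}$ for at most $h$ words $s\in L_{j+1}$.
\end{enumerate}
Begin with a one-point configuration. To pass from $j$ to $j+1$, apply the hypothesis at the position of $s_j$, with the open sets $U^j_s$. This gives (iii). By continuity, sufficiently small neighbourhoods of the chosen points satisfy (i) and (ii).

By completeness, $\bigcap_jU^j_{\alpha[j]}$ consists of a single point $z(\alpha)$, and $\alpha\mapsto z(\alpha)$ is continuous. So $\alpha\mapsto C_{z(\alpha)}$ is a Cantor family. Any $h+1$ distinct sequences have distinct prefixes in $L_{j+1}$ for all large $j$. For such $j$, properties (i) and (iii) show that no $t\in(N_j,N_{j+1}]$ lies in all their coalitions. The family therefore has overlap at most $h$.\qed

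\subsection{Proof of Lemma \ref{L7}}

Suppose $\Lambda=\bigcup_{j\in\N}A_j$, where each $A_j$ is an antichain. We shall build an element that lies above a member of every $A_j$ to which it could belong.

For $a\in\Lambda$, let $V_n(a)$ be the vertex set of $a_{n+1}^-$. It contains the vertices of $a_n$. Call $a$ \emph{small} if $\sum_n2^{-n}|V_n(a)|<\infty$. Call $a$ and $b$ \emph{apart} if $V_n(a)\cap V_n(b)=\varnothing$ for all large $n$. Every $\hat\theta$ is small. If $b$ is small, the Borel--Cantelli lemma shows that $\hat\theta$ is apart from $b$ for almost every $\theta$, with respect to the coin-tossing measure.

Call a pair $(j,s)$ \emph{blocked} if there is a countable set of small elements such that no small $a\in A_j\cap E_s$ is apart from all of them. Choose one such set for each blocked pair. Let $b^1,b^2,\dots$ be a sequence of small elements that includes all members of the chosen sets. Put
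\[
T_j=\{\theta\in2^{\N}:(j,s)\text{ is not blocked for any prefix $s$ of $\theta$}\}.
\]
Choose $\theta$ such that $\hat\theta$ is apart from every $b^i$, and $\theta$ is not the lexicographically least element of any $T_j$. Almost every $\theta$ qualifies. Let $J=\{j:\theta\in T_j\}$.

For $j\in J$, some member of $T_j$ is lexicographically smaller than $\theta$. So there is an unblocked pair $(j,s)$ such that every sequence beginning with $s$ is smaller than $\theta$. We can therefore choose, for $j\in J$ in increasing order, small elements $a^j\in A_j$ with $\rho(a^j)$ smaller than $\theta$, each apart from $\hat\theta$, from all the $b^i$, and from the previously chosen $a^i$. Then choose $n_j\ge j$ so large that
\begin{equation}\label{E3}
\sum_{n\ge n_j}2^{-n}|V_n(a^j)|\le2^{-j},
\end{equation}
and that the following hold for every $n\ge n_j$:
\begin{enumerate}
\item[(i)] $\rho(a^j)|n$ is smaller than $\theta|n$, and $\theta|n\notin V_n(a^j)$;
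\item[(ii)] $V_n(a^j)$ is disjoint from $V_n(a^i)$ for all $i\in J$ with $i<j$;
\item[(iii)] $V_n(a^j)$ is disjoint from $V_n(b^i)$ for all $i\le j$.
\end{enumerate}

Let $a_n$ be the tree with root $\theta|n$ whose subtrees immediately below the root are the trees $a^j_n$ with $j\in J$ and $n_j<n$. By (i) and (ii), $a_n\in P_n$ and $a_{n+1}^-$ is defined, with vertex set
\[
V_n(a)=\{\theta|n\}\cup\bigcup_{j\in J,\ n_j\le n}V_n(a^j).
\]
Since each $a^j$ belongs to $\Lambda$, the tree $a_{n+1}^-$ contains $a_n$. Hence $a\in\Lambda$. By construction, $a^j<a$ for every $j\in J$, and $a$ is small by \eqref{E3}.

Moreover, $a$ is apart from each $b^i$. Indeed, $\hat\theta$ and the finitely many $a^j$ with $j<i$ are apart from $b^i$, and (iii) covers all $j\ge i$.

Now take $j$ with $a\in A_j$. For every prefix $s$ of $\theta$, the small element $a$ belongs to $A_j\cap E_s$ and is apart from all the $b^i$. So $(j,s)$ is not blocked. Thus $j\in J$, and $a^j<a$ are both in $A_j$. This is a contradiction.\qed

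\subsection{Proof of Lemma \ref{L8}}

\emph{Step 1: the labels of a path nearly form a chain.} Consider a path with labels $a^1,\dots,a^m$. We claim that, for every sufficiently large $n$, one can delete at most $2k-2$ indices so that the remaining trees $a^i_n$ are distinct and form a chain.

Call a pair of distinct indices \emph{bad} if their trees at stage $n$ are equal or incomparable. Suppose there are $k$ disjoint bad pairs. Their trees form a set $S$ that is a union of $k$ antichains, so $S$ has height at most $k$. The generation $(n,S)$ then lies in $Q_{a^i}$ for $2k$ indices $i$. For large $n$, this contradicts (H1). A maximal family of disjoint bad pairs therefore has at most $k-1$ members. Deleting their indices proves the claim.

\emph{Step 2: three paths.} Suppose $K(u)$ contains three points. Take distinct prefixes of them of a common length, say $s<s'<s''$ in the lexicographic order. From now on, $n$ exceeds this length. Fix paths $A$ and $B$ of length $8k$ that end at $u$, with labels in $E_s$ and $E_{s''}$ respectively. For any $m\ge4k$, there is also a path $M$ of length $m$ that starts at $u$, with labels in $E_{s'}$. We treat the index sets of the three paths as disjoint.

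Apply Step 1 to $A$ followed by $M$, and to $B$ followed by $M$. For all large $n$, at most $4k-4$ indices are deleted in total, so some index of $M$ remains. Comparing roots, we see that each remaining tree of $A$ lies below each remaining tree of $M$. Each of the latter lies below each remaining tree of $B$. By transitivity, all the remaining trees are distinct and form one chain.

\emph{Step 3: an invariant of $A$ and $B$.} Call a set $H$ of indices of $A$ and $B$ \emph{admissible at $n$} if it omits at most $4k-4$ of those indices and its trees at stage $n$ form a chain. By Step 2, admissible sets exist for all large $n$.

For trees $p<q$, let $\ell(p,q)$ be the number of vertices beginning with $s'$ on the branch of $q$ that runs from its root to the root of $p$. If $H$ is admissible at $n$, the roots of all its trees lie on one branch of its largest tree. The words decrease along this branch. Those beginning with $s'$ therefore lie between every root beginning with $s''$ and every root beginning with $s$. Hence $\ell(a_n,b_n)$ has the same value for all labels $a$ of $A$ and $b$ of $B$ with indices in $H$.

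Two admissible sets, whether at the same stage or at different stages, together omit at most $8k-8$ indices. So they share an index of $A$ and an index of $B$. In particular, the value just described is the same for all sets admissible at $n$. Call it $\ell_n$.

Take labels $a$ of $A$ and $b$ of $B$ whose indices are shared by sets admissible at $n$ and at $n+1$. Deleting last digits carries the branch of $b_{n+1}$ ending at the root of $a_{n+1}$ bijectively onto the branch of $b_{n+1}^-$ ending at the root of $a_n$. The tree $b_n$ is contained in $b_{n+1}^-$ and has a branch with the same endpoints. Since a tree has only one such branch, the two coincide. Thus $\ell_{n+1}=\ell_n$. It follows that $\ell_n$ is eventually equal to a finite constant $\ell$, which does not depend on $M$.

\emph{Step 4: contradiction.} In the chain of Step 2, the remaining indices of $A$ and $B$ form an admissible set. At least $m-4k+4$ trees of $M$ lie between its trees from $A$ and its trees from $B$. Their roots are distinct, begin with $s'$, and are all counted by $\ell_n$. Therefore $\ell\ge m-4k+4$ for every $m\ge4k$, which is impossible.\qed

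\end{document}
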